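# The price of consistency in the Time Window Assignment Vehicle Routing Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper bounds the cost of promising delivery times before demand is known. In the Time Window Assignment Vehicle Routing Problem (TWAVRP), the price of consistency is the optimal expected cost divided by the expected cost when every scenario is optimized separately. We allow scenarios in which some of the $n$ clients do not order, and we assume triangle inequalities, an unlimited fleet and free waiting. If clients order independently, the price is $O(\log n)$, even for windows of width zero and arbitrarily correlated order volumes. This is nearly tight: with asymmetric travel times the price can be $\Omega(\log n/\log\log\log n)$. Without independence it can be $\Omega(n^{1/8})$. The upper bound is constructive and uses one sampled scenario and one linear program. For independent clients, it turns any $\alpha$-approximation for deterministic uncapacitated routing with time windows into a randomized $O(\alpha\log n)$-approximation for the TWAVRP.

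Keywords: *Vehicle Routing, Time Window Assignment, Adaptivity Gap, Approximation Algorithms.*
MSC codes: *90B06 (Transportation), 90C15 (Stochastic programming), 68W25 (Approximation algorithms).*

## 1 Introduction

In the Time Window Assignment Vehicle Routing Problem (TWAVRP), a distributor announces a delivery window to each client and must honor it whatever the demand turns out to be. Routes are planned once demand is known, and the objective is their expected cost. Spliet and Gabor (2015) proposed the problem as a model of retail distribution. It belongs to the literature on consistent service surveyed by Kovacs et al. (2014).

The difficulty is that good routes for different scenarios may need incompatible windows. Dalmeijer and Spliet (2016) capture such conflicts by precedence inequalities, and use them in a branch-and-cut algorithm. Dalmeijer and Desaulniers (2021) address the orientation of routes. Subramanyam et al. (2018) solve the scenarios separately and then resolve the conflicts. This raises a basic question: how much can these conflicts cost? We call the ratio between the TWAVRP optimum and the scenario-by-scenario optimum the *price of consistency*.

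Dalmeijer and Spliet (2016) assume that every client orders in every scenario. Classical tour partitioning then bounds the price by 3, as we note in Section 2. The question becomes hard when clients order on some days only, as they do in the Consistent Vehicle Routing Problem of Groër et al. (2009). A schedule for all clients may then need far more vehicles than any single day does.

The closest earlier work concerns a priori routing, in which a visiting order is fixed and there are no time windows. Constant factors are known for stochastic volumes (Gupta et al., 2012; Zhao and Xiao, 2026b), and for the symmetric TSP with independently active clients (Shmoys and Talwar, 2008; Garg et al., 2008). Time windows, however, make routing directed. For the asymmetric TSP, Christalla et al. (2025) show that a fixed tour can cost $\Omega(n^{1/4}/\log n)$ times as much as reoptimization. They obtain a polylogarithmic approximation in quasi-polynomial time, relative to the best fixed tour. We are not aware of earlier worst-case bounds on the price of consistency for the TWAVRP.

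In this paper, we show that exact delivery times can be fixed at a logarithmic price when clients order independently. With triangle inequalities, an unlimited fleet and free waiting, the worst-case price is as follows.

| Which clients order | Worst-case price of consistency |
|---|---|
| All clients, always | at most 3 (Corollary 3) |
| Each client independently | $O(\log n)$ (Theorem 9) and $\Omega(\log n/\log\log\log n)$ (Theorem 12) |
| Arbitrary scenarios | $\Omega(n^{1/8})$ (Theorem 13) |

Theorem 9 is the main result. It allows arbitrary exogenous windows, and travel times and costs that are asymmetric and unrelated to each other. The bound does not depend on the horizon, the capacity or the number of scenarios. Its proof reduces the stochastic problem to one deterministic instance. When the cost is the number of vehicles, this gives a polylogarithmic approximation in polynomial time.

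Our algorithm routes a sampled scenario and attaches all clients to the result, as Shmoys and Talwar (2008) and Garg et al. (2008) do. With time windows, attaching a client may require another vehicle, so these vehicles must be shared between clients. We model the sharing by a circulation. The main step is to bound the dual of this circulation problem for all node potentials simultaneously. That step combines three known ideas: counting short descriptions of solutions (Grandoni et al., 2013), chaining over scales (Dudley, 1967), and telescoping ratios of ball sizes (Fakcharoenphol et al., 2004).

Section 2 defines the problem, and Section 3 presents the algorithm. Section 4 contains the analysis and the main theorem. The lower bounds are proven in Section 5, and Section 6 concludes.

## 2 Problem definition

We use the model of Dalmeijer and Spliet (2016), except that demands may be zero.

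Let $V'=\{1,\dots,n\}$, with $n\ge2$, be the clients, and let $0$ and $n+1$ be the starting and ending depot. There are arcs from $0$ to the clients, between the clients, and from the clients to $n+1$. Travel costs $c_{ij}\ge0$ and travel times $t_{ij}>0$ both satisfy the triangle inequality. We put $c_{ii}=t_{ii}=0$.

Client $i$ has an *exogenous* window $[s_i,e_i]$ and must be assigned an *endogenous* window of given width $w_i\ge 0$ inside it. Any number of vehicles of capacity $Q$ may be used. Vehicles leave no earlier than $s_0$, return by $e_{n+1}$, and may wait. We assume that each client can be served by a direct delivery, whose cost is
$$R_i=c_{0i}+c_{i,n+1}.$$

The demands $d_i\in[0,Q]$ are drawn from a finite set of scenarios. Client $i$ is *active* if $d_i>0$. Only active clients need service, and each is served in one visit. We write $S$ for the random set of active clients, $q_i=\Pr(i\in S)$, and $q(U)=\sum_{i\in U}q_i$. The clients are *independent* if the events $i\in S$ are mutually independent. This places no further restriction on the positive volumes.

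Let OPT be the minimum, over all assignments of endogenous windows, of the expected cost of optimal routes within those windows. Let REOPT be the expected optimal cost when only the exogenous windows apply. Thus REOPT is the expected optimum of a Vehicle Routing Problem with Time Windows (VRPTW). The *price of consistency* is OPT/REOPT.

### 2.1 Appointments

For the upper bounds we give each client an *appointment*, that is, an exact service time.

**Observation 1.** *OPT is at most the expected cost of serving the active clients at any fixed appointments within their exogenous windows.*

Indeed, every appointment lies in an admissible endogenous window. Until Section 5 we therefore ignore the widths. We also intersect each $[s_i,e_i]$ with $[s_0+t_{0i},\,e_{n+1}-t_{i,n+1}]$. This removes no feasible schedule, and afterwards the depot hours can be ignored.

### 2.2 Capacity

Capacity is handled by the tour partitioning argument of Altinkemer and Gavish (1987), in the randomized form used by Gupta et al. (2012).

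**Lemma 2.** *Fix a scenario with optimal VRPTW cost $C^*$. Time-feasible routes of cost $C$ that ignore capacity can be converted in polynomial time into capacity-feasible routes with the same service times and cost at most $C+2C^*$.*

*Proof.* Represent the demands on a route by consecutive half-open intervals of the real line. Mark the points of a uniformly shifted copy of $Q\mathbb Z$. If the interval of client $i$ contains a mark, which has probability $d_i/Q$, serve $i$ by a direct delivery and cut the route at $i$.

Every resulting route has load at most $Q$. By the triangle inequalities, the service times remain feasible and the cut at $i$ adds at most $2R_i$ to the cost. Among the polynomially many essentially different shifts, the best therefore adds at most $2\sum_i d_iR_i/Q$ over all routes.

Finally, a feasible route has load at most $Q$ and costs at least $R_i$ for each of its clients. Hence $\sum_i d_iR_i/Q\le C^*$. □

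**Corollary 3.** *If all clients are active in every scenario, the price of consistency is at most 3.*

*Proof.* Take the appointments from an optimal uncapacitated solution for $V'$, and apply Lemma 2 in every scenario. □

## 3 Assignment algorithm

In this section, we describe how appointments are computed from the probabilities $q_i$ and an arbitrary algorithm $\mathcal H$ for the uncapacitated VRPTW. We first draw one set $S$ of active clients and run $\mathcal H$ on it. The routes are turned into a *skeleton*, and each client is then assigned a detour from this skeleton.

### 3.1 Rescheduling

The service times produced by $\mathcal H$ may range over exponentially many values as $S$ varies. The following proposition removes this difficulty.

**Proposition 4.** *There is a set $\mathcal T$ of $n^{O(1)}$ numbers, containing all $s_i$ and depending only on the travel times and exogenous windows, with the following property. The clients of any time-feasible route can be partitioned in polynomial time into two subsequences, each with a feasible schedule whose service times lie in $\mathcal T$.*

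*Proof.* See Appendix A. □

The proposition adapts a rounding argument of Zhao and Xiao (2026a, Appendix A), which keeps at least half of the clients and uses a list whose size depends on the horizon. We apply it to every route returned by $\mathcal H$, which at most doubles the cost. If the cost then exceeds $\sum_{i\in S}R_i$, we use direct deliveries at the times $s_i$ instead.

### 3.2 Skeleton

Let $E_i=\{(i,\tau):\tau\in[s_i,e_i]\}$ be the set of possible appointments of client $i$. Let $E$ be the union of these sets together with a point $o$ that represents both depots. We introduce the following arcs:

- from $o$ to $(i,\tau)$, of length $c_{0i}$;
- from $(i,\tau)$ to $o$, of length $c_{i,n+1}$;
- from $(i,\tau)$ to $(j,\tau')$, of length $c_{ij}$, whenever $\tau+t_{ij}\le\tau'$.

Let $\ell$ be the shortest path distance on $E$. Between two appointments, it is attained by the direct arc or by the path through $o$. A closed walk through $o$ decomposes into time-feasible routes, from which unwanted visits can be removed at no extra cost.

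For $a,b\in E$, define the length of the cheapest *detour* through client $i$ by
$$\ell_i(a,b)=\min_{y\in E_i}\{\ell(a,y)+\ell(y,b)\}.$$
The minimum is attained at time $s_i$ or at the time of direct arrival from $a$, so it is easy to compute. Note that $\ell_i(o,o)=R_i$.

We concatenate the rescheduled routes and shortcut repeated visits to $o$. The resulting cycle $F=F(S)$ is the *skeleton*. We also write $F$ for its set of points, and $W=W(S)$ for its length. It has the following properties.

- **(F1)** $F$ has at most $n+1$ points, contains $o$, and meets $E_i$ for every $i\in S$.
- **(F2)** $\max_{i\in S}R_i\le W\le\sum_{i\in S}R_i$, where an empty maximum is zero.
- **(F3)** $F$ lies in a set $E^0$ of $N$ points that does not depend on $S$.

Proposition 4 gives $N=n^{O(1)}$. The algorithm never needs to list $E^0$.

### 3.3 Detour program

The variable $x_{iab}$ is the probability that client $i$ is assigned the detour from $a\in F$ to $b\in F$, where $a=b$ is allowed. The variable $f_{ab}$ is the flow that goes from $a$ to $b$ without serving a client. We solve the linear program
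$$\mathrm{LP}=\min\ \sum_{i\in V'}\sum_{a,b\in F}q_i\,\ell_i(a,b)\,x_{iab}+\sum_{a,b\in F}\ell(a,b)f_{ab}\tag{1}$$
subject to $x,f\ge0$ and
$$\sum_{a,b\in F}x_{iab}=1\qquad\forall i\in V',\tag{2}$$
$$g_{ab}:=f_{ab}+\sum_{i\in V'}q_ix_{iab}\ \text{ is a circulation on }F.\tag{3}$$

Independently for each $i\in V'$, including the sampled clients, we draw a pair $(a_i,b_i)$ with probabilities $x_{iab}$. The appointment of $i$ is a point $y_i\in E_i$ attaining $\ell_i(a_i,b_i)$.

To route the clients on a later day, we combine cut counting with Hoffman's theorem, as Asadpour et al. (2017) do for the asymmetric TSP.

**Lemma 5.** *Fix $F$, and let $S'$ be a new set of independently active clients. A closed walk through $o$ and all $y_i$, $i\in S'$, can be computed in polynomial time. Over the choice of the appointments and of $S'$, its expected length is at most*
$$3\,\mathrm{LP}+(2\ln(n+1)+3)\,W.$$

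*Proof.* Let $H$ be the multiset of arcs $(a_i,b_i)$, $i\in S'$. Compute an integral flow $f'\ge0$ on $F$ of minimum length such that $H+f'$ is a circulation. Together with one copy of $F$, this is a connected Eulerian multigraph. Take an Euler tour and replace each arc of $H$ by its detour. The detours have expected total length at most LP, so it remains to bound the length of $f'$.

For $\emptyset\ne C\subsetneq F$, let $k_C\ge1$ be the number of arcs of the cycle $F$ that leave $C$. Let $H_C$ be the number of arcs of $H$ that enter $C$. Let $g_C$ be the flow of $g$ into $C$, which equals its flow out of $C$. Let $\Lambda$ be the least nonnegative number such that
$$H_C\le 2g_C+\Lambda k_C\qquad\text{for all }C.$$

Hoffman's (1960) theorem states that a circulation between given lower and upper bounds exists if, for every node set, the lower bounds on entering arcs sum to at most the upper bounds on leaving arcs. Hence $H$ can be balanced by a flow bounded by $2g$ plus $\Lambda$ copies of $F$. We have $\ell(a,b)\le\ell_i(a,b)$, and the uncapacitated problem defining $f'$ has an integral optimum. So $f'$ has length at most $2\,\mathrm{LP}+\Lambda W$.

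The variable $H_C$ is a sum of independent Bernoulli variables with mean at most $g_C$. Therefore $\mathbb E\,e^{H_C}\le e^{2g_C}$, and
$$\Pr(H_C>2g_C+\lambda k_C)\le e^{-\lambda k_C}.$$
A set with $k_C=k$ is a union of $k$ segments of the cycle, so there are at most $(n+1)^{2k}$ such sets. For $u\ge1$ we obtain
$$\Pr\big(\Lambda>2\ln(n+1)+u\big)\le\sum_{k\ge1}e^{-uk}\le2e^{-u}.$$
Thus $\mathbb E\Lambda\le2\ln(n+1)+2$, and the lemma follows. □

## 4 Cost of the detours

In this section, we show that the detour program is cheap, although the skeleton was built for a single scenario.

**Theorem 6.** *If the clients are independent and the skeletons satisfy (F1)–(F3), then*
$$\mathbb E[\mathrm{LP}]=O(\log(nN))\;\mathbb E[W].$$

The proof uses no property of $\ell$ beyond its being a directed metric. We describe a skeleton and a dual solution by *sketches* at geometrically decreasing scales. A sketch certifies that certain clients were absent from the sample. This is unlikely if their total probability is large compared with the information in the sketch. The key point is that this information, weighted by scale, telescopes. The sum over all scales therefore costs only one logarithm.

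### 4.1 Reduced distances

Dualizing (3) gives
$$\mathrm{LP}=\max_\varphi\sum_{i\in V'}q_i\pi_i,\qquad \pi_i=\min_{a,b\in F}\{\ell_i(a,b)+\varphi(a)-\varphi(b)\},\tag{4}$$
where $\varphi:F\to\mathbb R$ must satisfy $\varphi(b)-\varphi(a)\le\ell(a,b)$. Taking $a=b=o$ shows that $\pi_i\le R_i$.

Let $J$ be the power of two with $n\le J<2n$. For every ordered pair of distinct points $a,b\in E^0$, add a directed path from $a$ to $b$ with $J$ arcs of length $\ell(a,b)/J$, whose inner points are new. Extend $\ell$ by shortest paths, which changes no distance on $E$. Let $\hat E$ consist of $E^0$ and the new points. This set does not depend on $S$, and $|\hat E|\le N^2J$.

Let $\mathcal L$ be the list of positive numbers of the form $2^jR_i$, with $i\in V'$ and $j=0,\dots,\log_2J$. For $\Theta\in\mathcal L$, we measure lengths in units of $2\Theta/J$, so that $\Theta=J/2$.

Now fix $S$ with $W>0$. By (F2) there is a $\Theta\in\mathcal L$ with $W\le\Theta<2W$, and we use its units. Fix an optimal $\varphi$ in (4) with $\varphi(o)=0$. Extend it to $E$ by
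$$\varphi(z)=\min_{a\in F}\{\varphi(a)+\ell(a,z)\},$$
and to the added paths by linear interpolation. The *reduced distance*
$$\rho(a,b)=\ell(a,b)+\varphi(a)-\varphi(b)$$
is nonnegative and satisfies the triangle inequality.

Replace the arcs of $F$ by the added paths. The resulting cycle has reduced length $W\le J/2$, and each of its arcs has reduced length at most $W/J\le1/2$. Cut it at the first points where the cumulative reduced length reaches $1/2,\,1,\dots,(J-1)/2$. This gives $J$ consecutive pieces, some possibly trivial, each of reduced length at most 1. Call their endpoints $X_0=o,X_1,\dots,X_J=o$, and set $X_k=o$ for all other integers $k$. Then
$$\rho(X_k,X_l)\le l-k\qquad\text{for }k\le l.\tag{5}$$

Every path between a new point and a point of $E$ passes through an end of the added path containing the new point. Hence
$$\pi_i\le\rho(X_k,y)+\rho(y,X_l)\qquad\text{for all }y\in E_i\text{ and all }k,l.\tag{6}$$

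For integers $k\le l$, define the ball
$$B[k,l]=\{z\in\hat E:\ \rho(X_k,z)+\rho(z,X_l)\le2(l-k)\}.$$
By (5), it contains $X_k,\dots,X_l$, and it grows when the interval $[k,l]$ is enlarged.

### 4.2 Sketches

Let $r\in\{1,2,4,\dots,J\}$. A *sketch at scale $r$* is a sequence of pairs
$$\sigma_j=(z_j,\psi_j)\in\hat E\times r\mathbb Z,\qquad j\in\mathbb Z,$$
with $\sigma_j=(o,0)$ unless $0\le j<J/r$. It is *faithful* if, for all $j$,
$$z_j\in B[(j-1)r,(j+2)r]\qquad\text{and}\qquad\psi_j=r\lfloor\varphi(z_j)/r\rfloor.$$
These conditions hold automatically for $j<0$ and for $j\ge J/r$. For two pairs, we write
$$D\big((z,\psi),(z',\psi')\big)=\ell(z,z')+\psi-\psi'.$$

We generate random sketches $\sigma^J,\sigma^{J/2},\dots,\sigma^1$. All entries of $\sigma^J$ equal $(o,0)$, so $\sigma^J$ is faithful. Given $\sigma^{2r}$, choose the entries $\sigma^r_j$, $0\le j<J/r$, independently. With $h=\lfloor j/2\rfloor$, entry $j$ is uniform in the finite set
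$$K_j=\{\kappa\in\hat E\times r\mathbb Z:\ D(\sigma^{2r}_{h-3},\kappa)\le26r,\ \ D(\kappa,\sigma^{2r}_{h+3})\le26r\}.$$
If $K_j$ is empty, use $(o,0)$.

For a given $\Theta$, this process depends on neither $S$ nor $\varphi$. Only the notion of faithfulness does.

**Lemma 7.** *There are numbers $\gamma_r\ge0$, for $r=1,2,4,\dots,J/2$, such that*
$$\Pr(\sigma^r\text{ is faithful})\ge\exp\Big(-\sum_{r'\ge r}\gamma_{r'}\Big)\qquad\text{and}\qquad\sum_r r\gamma_r=O(J\log(nN)).$$

*Proof.* Suppose that $\sigma^{2r}$ is faithful, and fix $j$ and $h=\lfloor j/2\rfloor$. Write $(z^\pm,\psi^\pm)=\sigma^{2r}_{h\pm3}$ and $\varepsilon^\pm=\psi^\pm-\varphi(z^\pm)\in(-2r,0]$. Then
$$z^-\in B[2hr-8r,\,2hr-2r],\qquad z^+\in B[2hr+4r,\,2hr+10r].\tag{7}$$
For a pair $(z,\psi)$ with $\varepsilon=\psi-\varphi(z)$, membership of $K_j$ means
$$\rho(z^-,z)+\varepsilon^--\varepsilon\le26r,\qquad \rho(z,z^+)+\varepsilon-\varepsilon^+\le26r.\tag{8}$$
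Let $k$ be any integer with $jr\le k<(j+1)r$.

First, we count faithful choices. Every $z\in B[(j-1)r,(j+2)r]$ lies in $B[2hr-2r,2hr+4r]$. By (7), both $\rho(z^-,z)$ and $\rho(z,z^+)$ are at most $12r+12r$. So (8) holds with $\psi=r\lfloor\varphi(z)/r\rfloor$. Hence $K_j$ contains at least $|B[k-r,k+r]|$ faithful choices.

Second, we bound $|K_j|$. Since $\rho\ge0$, (8) implies $-28r<\varepsilon\le26r$. This leaves at most 54 values of $\psi$ for each $z$. Adding the two inequalities gives $\rho(z^-,z)+\rho(z,z^+)\le54r$. By (5) and (7),
$$\rho(X_{k-32r},z)+\rho(z,X_{k+32r})\le(64r-18r)+12r+12r+54r\le128r.$$
Hence $|K_j|\le54\,|B[k-32r,k+32r]|$.

Put $\beta_k(r)=\ln|B[k-r,k+r]|$. The negative logarithm of the probability that entry $j$ is faithful is at most $\ln54+\beta_k(32r)-\beta_k(r)$. Average over the $r$ admissible values of $k$, and sum over $j$. Given any faithful $\sigma^{2r}$, the sketch $\sigma^r$ is then faithful with probability at least $e^{-\gamma_r}$, where
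$$\gamma_r=\frac1r\sum_{k=0}^{J-1}\big(\ln54+\beta_k(32r)-\beta_k(r)\big).$$
This proves the first claim.

The function $\beta_k$ is nondecreasing, with values between $0$ and $\ln|\hat E|$. In the sum of $\beta_k(32r)-\beta_k(r)$ over all scales, each increment $\beta_k(2r)-\beta_k(r)$ occurs at most five times. Therefore
$$\sum_r r\gamma_r\le J\big(\ln54\cdot\log_2J+5\ln|\hat E|\big)=O(J\log(nN)).\qquad\square$$

For a sketch $\sigma$ at scale $r$, let $U(\sigma)$ be the set of clients $i$ for which there are no $y\in E_i$ and $j,j'\in\mathbb Z$ with
$$\ell(z_j,y)+\ell(y,z_{j'})+\psi_j-\psi_{j'}\le16r.\tag{9}$$
This definition also involves neither $S$ nor $\varphi$.

**Lemma 8.** *If $\sigma$ is a faithful sketch at scale $r$, then $U(\sigma)$ is disjoint from $S$ and contains every client with $\pi_i>29r$.*

*Proof.* By faithfulness, the left-hand side of (9) differs from $\rho(z_j,y)+\rho(y,z_{j'})$ by less than $r$.

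Let $i\in S$. Some $y\in E_i$ lies on a piece from $X_k$ to $X_{k+1}$. Put $j=\lfloor k/r\rfloor$. Passing through $X_{(j-1)r}$ and $X_{(j+2)r}$ gives
$$\rho(z_{j-3},y)+\rho(y,z_{j+3})\le6r+3r+6r=15r.$$
Hence $i\notin U(\sigma)$.

Now let $i$ be any client outside $U(\sigma)$. Then $\rho(z_j,y)+\rho(y,z_{j'})\le17r$ for some $y\in E_i$ and some $j,j'$. Both $\rho(X_{(j-1)r},z_j)$ and $\rho(z_{j'},X_{(j'+2)r})$ are at most $6r$. By (6), $\pi_i\le29r$. □

### 4.3 Summing over scales

*Proof of Theorem 6.* For any set $S$ of clients, define
$$M(S)=\sum_{\Theta\in\mathcal L}\ \sum_{r<J}\ \mathbb E_{\sigma}\Big[\mathbf 1\{U(\sigma^r)\cap S=\emptyset\}\,e^{q(U(\sigma^r))}\Big],$$
where the sketches are generated in the units of $\Theta$. By independence, a fixed set $U$ misses $S$ with probability at most $e^{-q(U)}$. There are at most $n^3$ terms, so $\mathbb E M\le n^3$. Moreover, $M(S)$ cannot increase when a client is added to $S$.

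Fix $S$ with $W>0$, and take $\Theta$ and $\varphi$ as in Section 4.1. Keep only the faithful sketches in the term of $M$ for $(\Theta,r)$. Lemmas 7 and 8 give
$$q(\{i:\pi_i>29r\})\le\ln(1+M)+\sum_{r'\ge r}\gamma_{r'}.\tag{10}$$

If $R_i\le W$, then $\pi_i\le J/2$, and consequently
$$\pi_i\le29+\sum_{r<J}29r\cdot\mathbf 1\{\pi_i>29r\}.$$
Multiply by $q_i$, sum, and apply (10) to obtain
$$\sum_{i:R_i\le W}q_i\pi_i\le29n+29J\ln(1+M)+58\sum_r r\gamma_r.$$
In the present units, $n\le J=2\Theta<4W$. By (4) and Lemma 7,
$$\mathrm{LP}\le\sum_{i:R_i>W}q_iR_i+O(1)\cdot W\big(\log(nN)+\ln(1+M)\big).\tag{11}$$
This inequality is independent of the unit of length. It also holds when $W=0$, because $\pi_i\le R_i$.

It remains to take expectations in (11). Number the clients so that $R_1\ge\dots\ge R_n$. If $R_i>W$, then by (F2) none of the clients $1,\dots,i-1$ is active. So the first term has expectation at most
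$$\sum_i q_iR_i\prod_{j<i}(1-q_j)=\mathbb E\Big[\max_{i\in S}R_i\Big]\le\mathbb EW.$$

For the second term, independence and the monotonicity of $M$ give $\mathbb E[\mathbf 1\{i\in S\}M]\le q_in^3$. By (F2), we have $q_iR_i\le\mathbb EW$ and
$$\mathbb E[WM]\le n^3\sum_i q_iR_i\le n^4\,\mathbb EW.$$
Since $\ln(1+M)\le4\ln n+M/n^4$, it follows that $\mathbb E[W\ln(1+M)]\le(4\ln n+1)\,\mathbb EW$. □

### 4.4 Main theorem

**Theorem 9.** *For every instance of the model in Section 2 with independent clients, and for all widths $w_i\ge0$,*
$$\mathrm{OPT}\le O(\log n)\cdot\mathrm{REOPT}.$$
*Moreover, let $\mathcal H$ be an $\alpha$-approximation for the uncapacitated VRPTW on subsets of the clients. One call to $\mathcal H$ and polynomial additional time yield random appointments and a polynomial-time routing rule. Their expected cost, over the demand and the random choices, is $O(\alpha\log n)\cdot\mathrm{REOPT}$.*

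*Proof.* The skeleton of Section 3 has $N=n^{O(1)}$ and $\mathbb EW\le2\alpha\,\mathrm{REOPT}$. By Lemma 5 and Theorem 6, the active clients can be served at their appointments, ignoring capacity, at expected cost $O(\alpha\log n)\,\mathrm{REOPT}$. Lemma 2 restores capacity at an additional expected cost of at most $2\,\mathrm{REOPT}$.

For the first claim, let $\mathcal H$ be exact. Some outcome of the random choices costs at most the average, and Observation 1 applies. □

Because $\mathrm{REOPT}\le\mathrm{OPT}$, this is an $O(\alpha\log n)$-approximation for the TWAVRP. For the fleet-size objective, a suitable $\mathcal H$ is available. It uses directed orienteering with time windows, the problem of finding one time-feasible route between given endpoints that serves as many clients as possible.

**Corollary 10.** *Suppose that clients are independent and that the cost is the number of vehicles. A polynomial-time $\beta$-approximation for directed orienteering with time windows gives a randomized polynomial-time $O(\beta\log^2n)$-approximation for the TWAVRP.*

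*Proof.* This objective corresponds to $c_{0i}=1$, with all other costs zero. Greedy set covering with the orienteering algorithm gives $\alpha=O(\beta\log n)$. □

Chekuri et al. (2012) achieve $\beta=O(\log^4n)$. The recent bound $\beta=O(\sqrt{\log n/\log\log n})$ of Zhao and Xiao (2026a, Theorem 2) makes the ratio in Corollary 10 at most $O(\log^{5/2}n)$.

The next consequence contrasts with the polynomial lower bound of Christalla et al. (2025) for a single pass through a fixed order.

**Corollary 11.** *Consider an asymmetric metric on $n$ independently active vertices, with positive distances. Let $T>0$ be the expected length of an optimal tour on the active vertices. There is a fixed order such that the active vertices can be partitioned into an expected $O(\log n)$ paths, each following that order and each of length at most $T$.*

*Proof.* Use the distances as travel times, give every vertex the window $[0,T]$, and count vehicles. A tour of length $L$ splits into at most $1+L/T$ feasible routes, so $\mathrm{REOPT}\le2$. Order the vertices by the appointments of Theorem 9. □

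## 5 Lower bounds

Next, we show that Theorem 9 is nearly tight and that it fails without independence.

In all instances, active clients have unit demand, $Q=n$, and the exogenous windows lie in an interval $[0,T]$. Every depot arc takes time $T$, the depot hours are not binding, and costs equal travel times. Each route then costs between $2T$ and $3T$. Up to a factor $3/2$, it therefore suffices to count vehicles.

### 5.1 Independent clients

**Theorem 12.** *For infinitely many $n$, there is an instance with independent clients, asymmetric travel times, identical exogenous windows and identical positive widths whose price of consistency is $\Omega(\log n/\log\log\log n)$.*

*Proof.* Let $m$ be a large multiple of 4. The clients are the $n=m^{8m}$ words of length $m$ over an alphabet of size $m^8$. A *step* deletes the first letter of a word and appends a letter. The travel time from one word to another is the least number of steps, that is, the distance in the de Bruijn digraph. Each client is active with probability $q=m^{-6}$. All exogenous windows equal $[0,T]$ with $T=qn$, and all widths equal $m/2$.

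*Reoptimization.* View each word as an arc from its prefix of length $m-1$ to its suffix of length $m-1$. There are $n/m^8$ nodes, and any node can be reached from any other by $m-1$ arcs.

At each node, the imbalance of the active arcs has mean zero and variance at most $2m^8q=2m^2$. Its expected absolute value is therefore at most $2m$. All nodes can thus be balanced by an expected number of at most $m\cdot n/m^8$ walks of $m-1$ arcs each. This adds at most $T$ arcs in expectation. A closed walk through all nodes adds at most $mn/m^8\le T$ further arcs.

An Euler tour now lists all active words in a sequence of expected length at most $3T$, with consecutive words one step apart. Cutting it into pieces of at most $T$ words uses at most 4 vehicles in expectation.

*Assigned windows.* Fix any assignment. Divide $[0,T]$ into $2T/m$ intervals of length $m/2$, and classify the clients by the interval in which their window starts. Split each class into groups of $G=m/(4q)$ clients. Fewer than $n/2$ clients are left over, so there are at least $n/(2G)\ge\sqrt n$ disjoint groups.

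All clients of a group are served within a period of length $m$. If one vehicle serves three of them in the order $u,x,v$, then $t_{ux}+t_{xv}\le m$. Call such a triple *compatible*. For each $j\le m$, there is at most one walk of $j$ steps from $u$ to $v$, since the appended letters must be the last $j$ letters of $v$. A group therefore contains at most $G^2m^2$ compatible triples.

Let $k=\lfloor m\ln m/\ln\ln m\rfloor$. For large $m$ we have $4k/m\le\ln m$ and $k^3\le m^4$. A group has exactly $k$ active clients with probability
$$\binom Gk q^k(1-q)^{G-k}\ge\Big(\frac m{4k}\Big)^ke^{-m/2}\ge n^{-1/8}e^{-m/2}.$$
Given this event, the expected number of active compatible triples is at most $G^2m^2(k/G)^3\le4/m$.

So, with probability at least $n^{-1/4}$, a group has $k$ active clients of which no vehicle can serve three. The groups are independent, and with probability tending to one this happens in some group. At least $k/2$ vehicles are then needed. Since $\ln n=8m\ln m$, we have $k=\Theta(\log n/\log\log\log n)$. □

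### 5.2 Correlated clients

**Theorem 13.** *For every square $n\ge4$, there is an instance with symmetric travel times, unit widths and $2\sqrt n$ equally likely scenarios whose price of consistency is at least $n^{1/8}/9$.*

*Proof.* Let $n=k^2$. The clients are the grid points $(a,b)\in\{1,\dots,k\}^2$. Each has a label $\xi(a,b)\in\{1,\dots,k\}$, to be chosen later. Horizontal grid edges have length $k^2$. The edge between $(a,b)$ and $(a,b+1)$ has length $k^2+\xi(a,b+1)-\xi(a,b)$. Travel times are shortest path distances in this undirected grid.

The exogenous window of $(a,b)$ is $(a+b)k^2+[0,k]$, and $T=2k^3+k$. Each scenario activates exactly one row or one column.

Between clients that are $h$ edges apart on a line, the straight path has length at most $hk^2+k$. Every other path has length at least $(h+2)(k^2-k)\ge hk^2+k$. So the straight path is shortest.

Write the service time of $(a,b)$ as $(a+b)k^2+\theta(a,b)$. The windows force each vehicle to visit its clients on a line in increasing order. Its schedule is feasible in a row exactly if $\theta$ is nondecreasing along its route. In a column, it is feasible exactly if $\theta-\xi$ is nondecreasing. With reoptimization, one vehicle suffices: take $\theta=0$ in a row and $\theta=\xi$ in a column.

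We now count the labelings for which some assignment uses at most $\nu$ vehicles on average. Let $\theta$ and $\theta'$ be the offsets used in the row and column scenarios, and put
$$\eta=\lfloor\theta\rfloor,\qquad \eta'=\lfloor\theta'\rfloor-\xi.$$
Both take values in $\{-k,\dots,k\}$. Unit widths imply $|\xi-(\eta-\eta')|\le1$ at every client. Thus each pair $(\eta,\eta')$ corresponds to at most $3^{k^2}$ labelings.

Consider a line served by $\nu_j$ vehicles. Its values of $\eta$, or of $\eta'$ for a column, are nondecreasing along each route. They are therefore determined by the allocation of clients to vehicles and by the multiset of pairs (vehicle, value). The number of possibilities is at most
$$\nu_j^k\binom{3k\nu_j+k}{k}\le(4e\nu_j^2)^k.$$

There are at most $k^{2k}\le3^{k^2}$ vectors $(\nu_j)$. By the inequality of arithmetic and geometric means, the number of labelings is at most
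$$9^{k^2}(4e\nu^2)^{2k^2}<(6\nu)^{4k^2}.$$
For $\nu=k^{1/4}/6$, this is less than the total number $k^{k^2}$ of labelings. For some labeling, every assignment therefore needs more than $n^{1/8}/6$ vehicles on average. Dividing by $3/2$ gives the theorem. □

## 6 Conclusion

In this paper, we bound the cost of assigning time windows before demand is known, under triangle inequalities, free waiting and an unlimited fleet. Uncertainty about volumes alone costs a constant factor. Independent uncertainty about which clients order costs at most a logarithmic factor, and one sampled scenario suffices to attain this bound. Correlated uncertainty about which clients order can cost a polynomial factor.

A factor $\log\log\log n$ remains between Theorems 9 and 12, and the right exponent in Theorem 13 is open. We have not optimized the constants or tested the algorithm numerically. It would be interesting to see how well the detour program performs as a primal heuristic within exact methods for the TWAVRP.

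## A Proof of Proposition 4

We compare each service time with a nearby *anchor*. We then split the route so that each visit can be moved by an amount comparable to its distance from that anchor, and we round. The anchors and the two shortcuts in (12) come from Zhao and Xiao (2026a). The final count uses an argument of Goemans, reported by Radzik (1998).

**Notation**

Number the clients of the route $1,\dots,m$ in visiting order, and let $0$ and $m+1$ denote the depots. Let $\tau$ be the earliest feasible schedule, so that $\tau_1=s_1$ and $\tau_j=\max\{s_j,\tau_{j-1}+t_{j-1,j}\}$.

The *margin* of client $j$ is $\min\{\tau_j-s_j,\,e_j-\tau_j\}$. For clients $i<j$, the *slack* is $\Delta(i,j)=\tau_j-\tau_i-t_{ij}$. We set $\Delta(i,j)=\infty$ if $i$ or $j$ is a depot. By the triangle inequality, slacks are nonnegative and do not decrease when $[i,j]$ is enlarged.

An *anchor* is a number $b\pm t_{ij}$, where $b$ is an endpoint of an exogenous window and $i,j$ are any clients of the instance, possibly equal. There are at most $4n^3$ anchors. Let $a_j$ be an anchor closest to $\tau_j$, and let $\varepsilon_j=|\tau_j-a_j|/2$. The margin of $j$ is at least $2\varepsilon_j$.

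Consider a subsequence of the route, with its two depot arcs and with the times $\tau$. The *freedom* $P_j$ of one of its clients is the largest $x$ for which the subsequence has an arc, called a *witness*, such that:

- the arc has slack at least $x$;
- every client of the subsequence between the arc and $j$, including $j$, has margin at least $x$.

Here "between" includes the end of the arc that faces $j$.

**Splitting the route**

We color the clients red and blue so that $P_j\ge\varepsilon_j$ within each color. Only clients with $\varepsilon_j>0$ need attention.

For such a client, let $I_j=\{l_j+1,\dots,r_j-1\}$ be the maximal block of consecutive clients around $j$ whose margins are all at least $\varepsilon_j$. We claim that
$$\Delta(l_j,j)\ge\varepsilon_j\qquad\text{and}\qquad\Delta(j,r_j)\ge\varepsilon_j.\tag{12}$$
The first inequality is clear if $l_j$ is the depot. Otherwise, some window endpoint $b$ satisfies $|\tau_{l_j}-b|<\varepsilon_j$. Since $b+t_{l_jj}$ is an anchor,
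$$2\varepsilon_j\le|\tau_j-b-t_{l_jj}|\le\Delta(l_j,j)+\varepsilon_j.$$
The second inequality follows in the same way, using an anchor $b-t_{jr_j}$.

If $I_i$ meets $I_j$ and $\varepsilon_i\ge\varepsilon_j$, then $I_i\subseteq I_j$. Scan the clients by nonincreasing $\varepsilon_j>0$, and select $j$ if $I_j$ is disjoint from all blocks selected earlier. Every $I_j$ then contains the block of a selected client $i$ with $\varepsilon_i\ge\varepsilon_j$. For each selected $i$, color $i,\dots,r_i-1$ blue. Color all other clients red.

Let $j$ be red, and take a selected $i$ with $I_i\subseteq I_j$ and $\varepsilon_i\ge\varepsilon_j$. The red arc that skips $i,\dots,r_i-1$ has slack at least $\varepsilon_i$, by (12). The red clients between this arc and $j$ lie in $I_j$. Hence $P_j\ge\varepsilon_j$.

Let $j$ be blue, with $i\le j<r_i$ for a selected $i$. If $\varepsilon_j>\varepsilon_i$, then $I_j\subseteq I_i$ would contain a different selected block, which is impossible. So $\varepsilon_j\le\varepsilon_i$. The blue arc entering $i$ starts at $l_i$ or earlier and has slack at least $\varepsilon_i$. The clients $i,\dots,j$ lie in $I_i$. Hence $P_j\ge\varepsilon_j$.

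**Rounding the service times**

Fix a color and an arc $(i,j)$ between consecutive clients of that color. We construct a feasible schedule in which this arc has slack at least $P_j$. Take a witness for $P_j$.

- If the witness is $(i,j)$, keep $\tau$.
- If it comes earlier, advance the clients from its head through $i$ by $P_j$.
- If it comes later, delay the clients from $j$ through its tail by $P_j$.

Every moved client has freedom at least $P_j$, by the same witness. So no client moves by more than its own freedom.

There are fewer than $n$ such schedules. Give each weight $1/(2n)$, and give the remaining weight to $\tau$. The convex combination $\tau'$ is feasible and satisfies $|\tau'_j-\tau_j|\le P_j/2$. In $\tau'$, the arc entering $j$ has slack at least $P_j/(2n)$.

If $P_j=0$, then $\tau'_j=\tau_j=a_j$. Otherwise, let $u_j$ be the integer power of two with
$$P_j/(4n)<u_j\le P_j/(2n),$$
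and round $\tau'_j$ down to $a_j+u_j\mathbb Z$. The slack on the entering arc absorbs this change. The total move from $\tau_j$ is at most $P_j$, and hence at most the margin. So the rounded schedule is feasible.

The new time is within $2\varepsilon_j+P_j\le3P_j$ of $a_j$. It therefore equals $a_j+zu_j$ for an integer $z$ with $|z|\le12n$.

**Counting the service times**

It remains to bound the number of values that $u_j$ takes over all routes. Let $\xi\in\mathbb R^p_{\ge0}$, with $p=n^2+n$, list the absolute values of the window endpoints and of the travel times between clients. Each $\tau_j$ is a window start plus a sum of distinct travel times. Each freedom is a margin or a finite slack. It therefore has the form $v\cdot\xi$, with $v$ an integer vector whose entries lie in $[-2,2]$.

Suppose that $u_j$ takes at least $2K$ values. Taking every second one gives positive freedoms $v_1\cdot\xi,\dots,v_K\cdot\xi$, each at least twice the next. The polyhedron
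$$\{x\ge0:\ v_k\cdot x\ge2\,v_{k+1}\cdot x\ \text{ for }k<K,\quad v_K\cdot x\ge1\}$$
contains a multiple of $\xi$, so it has a vertex. By Cramer's rule, the coordinates of this vertex are at most $p!\,6^p$. Hence $2^{K-1}\le2p\cdot p!\,6^p$, which gives $K=O(n^2\log n)$.

Let $\mathcal T$ consist of the anchors and all numbers $a+zu$, where $a$ is an anchor, $z$ is an integer with $|z|\le12n$, and $u$ is one of these values. Then $|\mathcal T|=O(n^6\log n)$. The splitting and rounding take polynomial time and do not require a list of $\mathcal T$. □
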